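# Recommending What Users Themselves Like: A Conformity Threshold in Collaborative Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In collaborative contextual bandits, a user's feedback mixes her own preference with those of her neighbors. Existing guarantees measure regret against this mixture. They leave open whether a system that observes only the mixture can serve each user what she herself prefers.

In this paper, we determine the cost of doing so in large networks with independent Gaussian preferences. Suppose each user puts weight α on herself and is served n times. For α > 1/2, the Bayesian regret per user on the hardest network is Θ(n^{1/3}). On undirected networks it jumps to Θ(n^{6/7}) at α = 1/2, and falls back to Θ(n^{2/3}) for typical α < 1/2. On directed networks the last two rates become Θ(n ln ln n/ln n) and Θ(n/ln n). All bounds match up to constants that do not depend on the size or the degrees of the network.

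**CCS Concepts:** Theory of computation → Regret bounds; Mathematics of computing → Spectra of graphs

**Keywords:** Social influence; intrinsic preferences; partial monitoring

## 1. INTRODUCTION

A recommender system learns from ratings and clicks, and these signals are shaped by the people around a user. She may praise a film because her friends did, although she would have enjoyed another one more. A system that maximizes the observed signal learns the taste of her circle.

The collaborative bandit model of Wu, Wang, Gu and Wang [16] makes this distinction precise. Intrinsic preferences form a matrix Θ, a known stochastic matrix W describes influence, and payoffs are generated by ΘW. Their algorithm, CoLin, estimates Θ, and they present the separation of personal taste from social influence as a benefit of the model. However, their regret concerns only ΘW. In their experiments Θ is recovered much less accurately than ΘW.

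In this work, we keep their feedback model and measure regret against Θ. Two difficulties arise. To subtract a friend's influence, the learner must show that friend items she is already known to dislike. Moreover, the friend's feedback is itself a mixture, so errors can grow as corrections pass through the network.

We show that the outcome depends sharply on the self-weight α. The table gives the optimal regret per user on the hardest large connected network.

| Self-weight | Undirected networks | Directed networks |
|---|---|---|
| 1/2 < α < 1 | n^{1/3} | n^{1/3} |
| α = 1/2 | n^{6/7} | n ln ln n / ln n |
| typical α < 1/2 | n^{2/3} | n / ln n |

**Table 1: Optimal intrinsic regret per user, up to constant factors.**

Thus the difficulty is not monotone in conformity: users who follow their friends half of the time are harder to serve than typical users who follow them more. Among those stronger conformists, mutual ties guarantee a polynomial rate of learning, while one-way ties guarantee only a logarithmic one.

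## 2. RELATED WORK

Graph-based bandit algorithms share observations in order to maximize observed payoffs [2, 16]. Maniu et al. [9] distinguish inherent from socially influenced profiles, but also measure regret on the influenced ones. Sinha et al. [14] recover intrinsic ratings offline, under distortion by a recommender.

The closest bandit model is that of Shi et al. [12], Réda et al. [10], and Shidani and Vakili [13]. There, agents observe local rewards and are evaluated on a nonnegative mixture of them. Our problem runs in the opposite direction, so its weights are the entries of W⁻¹. These are signed and may be huge, and the inverse may not exist. Our algorithm for α > 1/2 borrows the idea of phased, weight-dependent sampling from [10, 12]. The regimes α ≤ 1/2 have no counterpart in that model.

Our problem is also a linear partial monitoring game. Kirschner et al. [4] show that a fixed game with finitely many actions has minimax regret of order 0, √n, n^{2/3} or n, up to logarithms and game-dependent constants. That classification does not give rates uniform over networks. Without influence, Bayesian regret is of order ln² n for independent arms under regular priors [5].

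Several of our tools adapt classical ideas. Lyons and Oveis Gharan [8] prove a cube-root bound on the number of small eigenvalues of a normalized Laplacian. We need a singular-value analogue for a matrix that is not symmetric. Our critical example is a bipartite version of the barbell and lollipop graphs [6, 1]. Averaging over α is in the spirit of Wegner's estimate [15], and our determinant argument follows Craig and Simon [3].

## 3. METHODOLOGY

We first define intrinsic regret, then give two algorithms and analyze them.

### 3.1 Intrinsic Regret in a Collaborative Setting

There are N users with independent preferences θ_u ~ N(0, I_d), where d ≥ 2. The arms form a fixed finite set 𝒳 in the unit ball that spans ℝ^d. Write M = Wᵀ, so that the rows of M are probability vectors. Showing arm x to user u yields the payoff

$$r=x^\top\sum_v M_{uv}\theta_v+\epsilon,\qquad \epsilon\sim N(0,1),$$

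with independent noise. In each of n rounds, every user is served once. With f(θ) = max_{x∈𝒳} xᵀθ, the optimal *intrinsic regret* per user is

$$R(W,n)=\inf\ \frac1N\,\mathbb E\sum_{t=1}^n\sum_{u=1}^N\big(f(\theta_u)-x_{t,u}^\top\theta_u\big).$$

The infimum is over all adaptive algorithms that know W and n.

A *network* is a strongly connected directed graph on at least two users, with no loops or parallel edges. We set A_{uv} = 1 if u follows v, and call the network *undirected* if A is symmetric. Let D be the diagonal matrix of out-degrees. A self-weight α ∈ (0,1) gives

$$M=\alpha I+(1-\alpha)P,\qquad P=D^{-1}A. \tag{1}$$

Some assumption on preferences is needed. On an even ring with α = 1/2, alternating preferences ±θ make every expected payoff zero, so worst-case regret is linear.

Throughout, c and C are positive constants that depend only on 𝒳 and α, unless stated otherwise.

### 3.2 Algorithms

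Fix d arms that form a basis. To *probe* a user is to show her each of these arms once. After m probes of v, least squares estimates Σ_w M_{vw}θ_w with a Gaussian error of covariance at most (c₀/m)I. Here c₀ is an integer depending only on 𝒳.

**Algorithm 1 (uniform probing, with parameter m).**

1. Probe every user c₀m times.
2. Compute the posterior mean of Θ. This is CoLin's ridge estimate with λ = 1.
3. From then on, show u the best arm for her estimated θ_u.

If M is well conditioned, probes can be reserved for users whose decision is still in doubt. Let G = M⁻¹ and γ = max_u Σ_v |G_{uv}|. Put J = ⌈log₂ n^{1/3}⌉ and ω_j = 2^{(J−j)/2}.

**Algorithm 2 (targeted probing).** All users start active. Phase j = 0, …, J lasts d·4^j rounds and proceeds as follows.

1. Probe each user v exactly m_v times, where m_v = max{1, max_{u active} ⌈4^j|G_{uv}|/γ⌉} ≤ 4^j. In her other rounds, show her the best arm for her latest estimate.
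2. Let Y_v be the least-squares estimate from this phase's probes. For each active u, set θ̂_u = Σ_v G_{uv}Y_v.
3. Deactivate u if j = J, or if |(x−x′)ᵀθ̂_u| > ω_j2^{−j} for all distinct arms x, x′.

After phase J, every user receives the best arm for her latest estimate. Both algorithms stop when the horizon is reached.

### 3.3 Regret Analysis

Let s₁, …, s_N be the singular values of W, and define

$$F(m)=\frac1N\sum_{i=1}^N\frac1{1+ms_i^2}.$$

This is the average posterior variance after every user's mixture has been observed with precision m. Proofs of all lemmas are in the Appendix.

**Lemma 1.** *For every stochastic W and all integers m, n ≥ 1, with constants depending only on 𝒳,*

$$c\,nF(n)\le R(W,n)\le C\big(m+nF(m)\big).$$

*Algorithm 1 attains the upper bound.*

For example, the uniform matrix, which minimizes the regret bound of [16], has F ≥ 1 − 1/N and hence linear intrinsic regret. The next lemma bounds F with no assumption on degrees or expansion.

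**Lemma 2.** *Fix a network and ε ∈ (0,1). There is a set E ⊂ (0,1/2) of Lebesgue measure at most ε such that the following hold for every m ≥ 3.*

- *(a) If α = 1/2 and the network is undirected, then F(m) ≤ C(m^{−1/6} + 1/N).*
- *(b) If α = 1/2, then F(m) ≤ C(ln ln m/ln m + 1/N).*
- *(c) If α ∈ (0,1/2)∖E and the network is undirected, then F(m) ≤ C/(ε√m).*
- *(d) If α ∈ (0,1/2)∖E, then F(m) ≤ C/(ε ln m).*

**Lemma 3.** *For every invertible stochastic W, Algorithm 2 has intrinsic regret at most Cn^{1/3} per user, where C depends only on 𝒳 and an upper bound on γ.*

We can now state the main result.

**Theorem 1.** *Fix either class of networks, and let ρ(α,n) be its entry in Table 1, with n ≥ 3.*

1. *If α > 1/2, every network has R ≤ Cρ(α,n). The same holds at α = 1/2 for every network with N ≥ n.*
2. *For every network and ε ∈ (0,1), all α ∈ (0,1/2) outside a set of measure at most ε satisfy R ≤ Cρ(α,n)/ε, simultaneously for all n.*
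3. *For every α ∈ (0,1) and every n, the class contains arbitrarily large networks with R ≥ cρ(α,n).*

*Proof of parts 1 and 2.* For α > 1/2, the Neumann series of (1) gives γ ≤ 1/(2α−1), so Lemma 3 applies. Otherwise combine Lemmas 1 and 2. Take m = ⌈n^{6/7}⌉ in case (a), m = ⌈n^{2/3}⌉ in case (c), and m = ⌈√n⌉ + 1 in cases (b) and (d). □

Part 3 is proved in Section 4.

The non-monotonicity has a spectral explanation. A preference pattern is invisible when it is an eigenvector of P with eigenvalue −α/(1−α). For α > 1/2 this number lies outside the spectrum. At α = 1/2 it is the endpoint −1, where eigenvalues can accumulate heavily. For α < 1/2 it is an interior point, and heavy accumulation is impossible at most interior points. In directed networks, small singular values can occur even far from every eigenvalue.

## 4. HARD NETWORKS

The lower bound in Lemma 1 treats observations as free. To match our upper bounds we must charge for them. This needs care, because a constant fraction of users like any given informative arm enough to test it at no cost, and the learner can discover who they are.

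### 4.1 A General Lower Bound

Take ℓ ≥ max{2, √n} disjoint copies of a *gadget* with k users, and add one *hub*. Gadget users follow only users in their own copy and possibly the hub. The hub follows one or two users in each copy.

Let B be the k×k block of M on one copy. If B is invertible, let G° be B⁻¹ with its diagonal set to zero, and define

$$\kappa=\max_{\|y\|_\infty\le1}\|B^{-1}y\|_2,\qquad \kappa^\circ=\max_{\|y\|_\infty\le1}\|G^\circ y\|_2 .$$

**Lemma 4.** *If B is singular, then R ≥ cn/k. Otherwise,*

$$R\ge \frac ck\Big(\frac{\kappa^\circ}{\kappa}\Big)^2\min\{n,\ n^{1/3}\kappa^{4/3}\}.$$

*Moreover, κ° ≥ ακ/4 whenever κ ≥ 2√k/α.*

In particular, gadgets with k = o(n) and κ ≥ c√n give R ≥ cn/k for large n. Bounded n can be absorbed into the constants. Indeed, Σs_i² ≤ N implies F(n) ≥ 1/(1+n), so Lemma 1 always gives R ≥ c.

### 4.2 Above and Below the Threshold

**Case α > 1/2.** Use two adjacent users, both adjacent to the hub. Then κ and κ° are positive constants, so R ≥ cn^{1/3}. This network belongs to both classes.

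**Case α < 1/2, undirected.** Use a path of k users with both ends adjacent to the hub. The eigenvalues of B are α + (1−α)cos(iπ/(k+1)) for 1 ≤ i ≤ k, and one of them has modulus at most π/(k+1). Its eigenvector (sin(iπu/(k+1)))_u has entries in [−1,1] and norm √((k+1)/2). Hence B is singular or κ ≥ ck^{3/2}. Taking k = ⌈n^{1/3}⌉ gives R ≥ cn^{2/3}. The same network is hard for every α < 1/2.

**Case α < 1/2, directed.** User i follows user i−1, user 1 follows the hub, and the hub follows user k. Then

$$\kappa\ge|(B^{-1})_{k1}|=\frac1\alpha\Big(\frac{1-\alpha}{\alpha}\Big)^{k-1}.$$

This exceeds n for some k ≤ C ln n, so R ≥ cn/ln n. The same network is hard for every smaller α.

### 4.3 At the Threshold

Let α = 1/2 and suppose that the gadget is bipartite. Let S be the diagonal ±1 matrix of its bipartition, and let P₀ be the block of P on one copy. Since SP₀S = −P₀,

$$B^{-1}S\mathbf 1=2S(I-P_0)^{-1}\mathbf 1=2S\tau,$$

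where τ_u is the expected time for the random walk P to reach the hub from u. Thus κ ≥ 2‖τ‖₂.

**Undirected.** Join the complete bipartite graph K_{j,j} to the hub by a path through j new users. The expected time to cross a bridge is one plus twice the number of edges behind it. Hence τ_u ≥ j³ on K_{j,j}, and κ ≥ j^{7/2}. Taking j = ⌈n^{1/7}⌉ gives R ≥ cn^{6/7}.

**Directed.** Take K_{j,j} with mutual ties and sides V₀, V₁, and add users q₁, …, q_j. One user of V₀ also follows q₁. User q_i follows q_{i+1} and all of V_{(i+1) mod 2}, where q_{j+1} is the hub. The hub follows one user of V₀ in each copy.

This gadget is bipartite. A walk from q₁ reaches the hub before falling back into K_{j,j} with probability (j+1)^{−j}, so κ ≥ j^j. The least j with j^j ≥ n gives R ≥ cn ln ln n/ln n. This completes the proof of Theorem 1. □

### 4.4 Exceptional Self-Weights

The exceptional set in Theorem 1 cannot be removed. At α = 1/3 the two-user gadget is singular, so regret is linear. This case is relevant to [16], where self-weights are chosen to minimize the sum of squared weights. For a user with two equally weighted neighbors, that rule gives exactly 1/3.

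## 5. CONCLUSIONS

We determined the optimal rates for serving intrinsic preferences from socially mixed feedback. They change sharply when a user's own opinion weighs as much as those of all her neighbors together. At and below that point they also depend on whether ties are mutual.

Our results assume independent Gaussian preferences, a known influence matrix and a fixed arm set, and we did not optimize the dependence on that set. Preferences correlated with the network, as in the simulations of [16], are a natural next case.

## APPENDIX

### Proof of Lemma 1

Let μ = E f(θ_u) > 0. Suppose that every user's mixture is observed with independent N(0, I/m) noise. Then θ_u has posterior covariance v_uI, where v_u = [(I + mMᵀM)⁻¹]_{uu}, and its posterior mean has law N(0, (1−v_u)I). Since f is positively homogeneous, the best decision based on these data has expected regret

$$\mu\big(1-\sqrt{1-v_u}\big)\in[\mu v_u/2,\ \mu v_u].$$

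The average of the v_u is F(m).

Algorithm 1 pays at most μc₀dm per user for its probes. Adding noise to its data produces the observations just described. Its later decisions are Bayes optimal for its own data, so they cost at most μF(m) per round on average.

For the lower bound, give the learner in advance n observations of every mixture, each with N(0,I) noise. Since ‖x‖ ≤ 1, a payoff can be simulated from a fresh observation by projecting on x and adding noise. The averages of these observations are sufficient statistics. Hence every round costs at least μF(n)/2 per user. □

### Proof of Lemma 2

The singular value decomposition gives

$$NF(m)=\min_L\ \|I-LM\|_F^2+\|L\|_F^2/m, \tag{2}$$

where L may be real or complex. Given L₀, let Π be the orthogonal projection onto the orthogonal complement of the range of I − L₀M. Then ΠL₀M = Π, so the choice L = ΠL₀ yields

$$NF(m)\le \operatorname{rank}(I-L_0M)+\|L_0\|_F^2/m. \tag{3}$$

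**Landmarks.** Fix an integer k ≥ 2 and a rooted spanning tree in which each user follows her parent. Repeatedly choose a deepest vertex whose remaining subtree has at least k vertices, call it a landmark, and delete that subtree. Finally, make the root a landmark.

The landmark set Λ has size at most N/k + 1. Each component of the tree minus Λ has fewer than k vertices and hangs from a landmark. Let V be the complement of Λ.

**(a)** In this part, A and D denote their restrictions to V. Put Q = D + A. For a vector h on V, extended by zero to Λ,

$$h^\top Qh=\sum_{\{u,v\}\text{ an edge}}(h_u+h_v)^2 .$$

Telescope with alternating signs along the tree path from u to the landmark above it. This bounds h_u² by k times the contribution of the parent edges of u's component. These edge sets are disjoint for different components, so

$$\|h\|_2^2\le k^2\,h^\top Qh .$$

In particular, Q is positive definite and ‖Q⁻¹‖ ≤ k². For each v ∈ V we also have

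$$D_{vv}h_v^2\le\sum_{u\sim v}\big(2(h_u+h_v)^2+2h_u^2\big)\le4k^2\,h^\top Qh .$$

Maximizing over h gives D_{vv}(Q⁻¹)_{vv} ≤ 4k². Hence H = D^{1/2}Q⁻¹D^{1/2} has trace at most 4k²N.

Let H₀ be H with all eigenvalues above k³ replaced by zero. Then rank(H − H₀) ≤ 4N/k and H₀² ⪯ k³H. The latter implies

$$\|D^{-1/2}H_0\|^2\le k^3\|D^{-1/2}HD^{-1/2}\|=k^3\|Q^{-1}\|\le k^5 .$$

Also ‖D^{−1/2}A‖_F² ≤ N, since each row of this matrix has norm at most one. The block M_{VV} = D⁻¹Q/2 has inverse

$$2\big(I-D^{-1/2}HD^{-1/2}A\big).$$

Define L₀ by replacing H with H₀ in this expression and padding with zeros. Then ‖L₀‖_F² ≤ 16k⁵N. The V×V block of I − L₀M has rank at most 4N/k, and the remaining rows and columns add at most 2|Λ|. By (3),

$$F(m)\le 6/k+2/N+16k^5/m .$$

Take k = ⌈m^{1/6}⌉.

**(b)** We enlarge Λ in two steps. First, sample each user independently with probability 1/k and add the sampled users. Second, add every user of out-degree at least k² for whom less than a 1/(2k) fraction of those she follows were sampled. By Chebyshev's inequality, each user is added in the second step with probability at most 4/k. Fix an outcome with |Λ| ≤ 6N/k + 1, and let V be the new complement.

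From any vertex of V, the walk P moves to its tree parent or into Λ with probability at least k⁻². It therefore hits Λ within k steps with probability at least k^{−2k}, and its expected hitting time is at most k^{2k+1}. So every row of

$$M_{VV}^{-1}=2\sum_{t\ge0}(-P_{VV})^t$$

has ℓ₁ norm at most 2k^{2k+1}. Using this matrix, padded with zeros, in (3) gives

$$F(m)\le12/k+2/N+4k^{4k+2}/m .$$

Take the largest k with k^{4k+3} ≤ m. If no k ≥ 2 qualifies, then m is bounded and F ≤ 1 suffices.

**(c)** Here A and D are again the full matrices. Put b = 1−α, λ₀ = −α/b and η = m^{−1/2}. Let (λ_j, e_j) be orthonormal eigenpairs of the symmetric matrix Ã = D^{−1/2}AD^{−1/2}. Define a measure ν by giving λ_j the mass ‖e_jᵀD^{−1/2}A‖²/N. Since ‖D^{−1/2}A‖_F² = N, this is a probability measure. It does not depend on α.

The spectrum of M is real, so L = (M + iηI)⁻¹ exists. It satisfies

$$I-LM=i\eta L,\qquad L=\frac{I-bLP}{\alpha+i\eta},$$

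$$LP=D^{-1/2}\big((\alpha+i\eta)I+b\tilde A\big)^{-1}D^{-1/2}A .$$

Since ‖D^{−1/2}‖ ≤ 1, equation (2) gives

$$F(m)\le\frac{2\eta^2}{N}\|L\|_F^2\le\frac{4\eta^2}{\alpha^2}\Big(1+\int\frac{d\nu(\lambda)}{(\lambda-\lambda_0)^2+\eta^2}\Big).$$

Let ν\*(λ₀) = sup_{r>0} ν((λ₀−r, λ₀+r))/(2r). Writing the integrand as a mixture of indicators of centered intervals bounds the integral by πν\*(λ₀)/η.

The Hardy–Littlewood inequality [11, Theorem 7.4] states that {ν\* > t} has Lebesgue measure at most 3/t. Because |dλ₀/dα| ≥ 1, we have ν\*(λ₀) ≤ 6/ε outside a set of α of measure at most ε/2. This proves (c).

**(d)** Every eigenvalue λ of P has |λ| ≤ 1 and satisfies

$$1\ge|\alpha+b\lambda|\ge|\operatorname{Re}\lambda-\lambda_0|/2 .$$

Hence δ(α) = −N⁻¹ ln|det M| is nonnegative, and changing variables to λ₀ gives ∫₀^{1/2} δ(α)dα ≤ 3. So δ ≤ 6/ε outside a set of measure at most ε/2. For the remaining α,

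$$\sum_{s_i<1}\ln s_i^{-2}\le2N\delta+\sum_i s_i^2\le N(2\delta+1).$$

Splitting the terms of F at s_i² = m^{−1/2} gives F(m) ≤ m^{−1/2} + (4δ+2)/ln m.

Let E be this exceptional set, together with the one from (c) when the network is undirected. □

### Proof of Lemma 3

Fix a user u and a difference Δ of two distinct arms, and put s = |Δᵀθ_u|. Under the Gaussian prior, for every user v and every nonnegative function q,

$$\mathbb E\big[(1+\|\theta_v\|)\,q(s)\big]\le C\int_0^\infty q(t)\,dt. \tag{4}$$

Suppose u is active in phase j. Given Θ and the earlier phases, the error Z = Δᵀ(θ̂_u − θ_u) is a centered Gaussian. Its variance is at most CΣ_v G_{uv}²/m_v ≤ Cγ²4^{−j}. Therefore

$$\Pr(u\text{ active in phase }j,\ |Z|\ge t\mid\Theta)\le2e^{-c4^jt^2}. \tag{5}$$

*Probes.* User u remains active after phase j only if |Z| ≥ s − ω_j2^{−j} for some Δ. By (4) and (5), for every v,

$$\mathbb E\big[\|\theta_v\|\,\mathbf 1\{u\text{ active in phase }j+1\}\big]\le C\omega_j2^{-j}.$$

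A probe of v costs at most 2d‖θ_v‖. In phase j+1 we have m_v ≤ 1 + 4^{j+1}Σ_{u active}|G_{uv}|/γ. The probes of that phase thus cost at most C(1 + 2^jω_j) per user, and those of phase 0 cost at most C.

*Other rounds.* Acting on the phase-j estimate costs at most Σ_Δ s·1{|Z| ≥ s} per round. By (4) and (5), this has expectation at most C4^{−j}. If u stays active, she uses that estimate for at most d4^{j+1} rounds, at a total cost of at most C.

If u is deactivated in phase j < J, a mistake requires |Z| ≥ s + ω_j2^{−j}. The expected cost over the rest of the horizon is then at most Cn4^{−j}exp(−cω_j²). The same bound holds for j = J, since ω_J = 1.

Altogether, the regret per user is at most

$$C\sum_{j=0}^J\big(1+2^j\omega_j+n4^{-j}e^{-c\omega_j^2}\big)\le C(2^J+n4^{-J})\le Cn^{1/3}.\qquad\square$$

### Proof of Lemma 4

If B is singular, the copies supply ℓ independent null vectors of their blocks, and the hub imposes one linear constraint on their span. So M has nullity at least ℓ−1, and Lemma 1 gives R ≥ cn/k. From now on let G = B⁻¹.

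**Comparing κ and κ°.** The identity (BG)_{uu} = 1 gives α|G_{uu}| ≤ 1 + max_{v≠u}|G_{vu}|. Averaging over sign vectors y gives ‖G°‖_F ≤ κ°. Hence

$$\kappa\le\kappa^\circ+\Big(\sum_uG_{uu}^2\Big)^{1/2}\le\kappa^\circ+\frac{\sqrt k+\kappa^\circ}{\alpha},$$

which implies the last claim of the lemma.

**Step 1: geometry of the arms.** Choose a vertex x\* of conv(𝒳) and a unit vector z ⊥ x\*. There is an open ball U of preferences on which x\* beats every other arm by at least 1.

Since 𝒳 spans ℝ^d, the function x ↦ xᵀz is not constant on 𝒳. So some edge [x,x′] of conv(𝒳) has β = |(x−x′)ᵀz| > 0. Choose a vector θ⁰ that exposes this edge, scaled so that f(θ) = max{xᵀθ, x′ᵀθ} within distance 2 of θ⁰. For |t| ≤ 1, the slab

$$\mathcal S(t)=\{\theta:\ \|\theta-\theta^0\|\le1,\ |(x-x')^\top\theta|\le\beta|t|/2\}$$

has volume between c|t| and C|t|. On this slab,

$$f(\theta+tz)+f(\theta-tz)-2f(\theta)\ge\beta|t|/2. \tag{6}$$

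By convexity, the left side is nonnegative everywhere.

**Step 2: a perturbation that is costly to observe.** Fix an algorithm, one copy of the gadget, and all preferences outside that copy. Let ψ be a nonzero smooth function with compact support in U and ψ² ≤ 1/2. For the analysis only, *mark* each user of the copy with probability ψ(θ_u)².

The marks ζ_u are independent Bernoulli(p) variables, where p ∈ (0,1/2] depends only on 𝒳. Given the marks, the preferences are independent. Writing π for the Gaussian density, marked users have density π₁ ∝ ψ²π and unmarked users have density π₀ ∝ (1−ψ²)π. Both densities are bounded, their square roots have square-integrable gradients, and π₀ ≥ π/2.

Let y attain κ°. For a small constant g₀ ≤ 1, set

$$g=g_0\min\{1,(\kappa^2/n)^{1/3}\},\qquad h=\frac g\kappa\,G\,(\zeta_uy_u)_u ,$$

and extend h by zero outside the copy. Then ‖h‖₂ ≤ g. Moreover, E[(1−ζ_u)h_u] = (g/κ)p(1−p)(G°y)_u, so Jensen's inequality gives

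$$\mathbb E\sum_{u\text{ unmarked}}h_u^2\ge c\,g^2(\kappa^\circ/\kappa)^2. \tag{7}$$

**Step 3: two instances.** Condition on the marks. For a point θ = (θ_u) indexed by the copy, consider the two instances θ^± = (θ_u ± h_uz). Let q^±(θ) be the conditional prior density at θ^±. Let R^±(θ) be the expected total regret of the copy's users there. By a change of variables, the conditional Bayesian regret of the copy is at least

$$\frac12\int\min(q^+,q^-)\,(R^++R^-)\,d\theta. \tag{8}$$

Fix θ with both densities positive, so that marked users have preferences in U in both instances. The mean payoffs of arm x for user v differ by 2(Mh)_v xᵀz, where:

- inside the copy, (Mh)_v = gζ_vy_v/κ;
- at the hub, |(Mh)_v| ≤ 2g/ℓ;
- elsewhere, (Mh)_v = 0.

Apart from the hub, a payoff is therefore informative only when a marked user receives an arm other than x\*. Each such choice costs regret at least 1. By the chain rule, the divergence between the laws of the two histories satisfies

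$$\mathrm{KL}\le2(g/\kappa)^2R^++8ng^2/\ell^2 .$$

If R⁺ ≤ ng, this is at most 10.

Put T = Σ_{u unmarked}|h_u|·1{θ_u ∈ 𝒮(h_u)}. By (6), the regrets of any fixed action sequence in the two instances sum to at least nβT/2. The Bretagnolle–Huber inequality [7, Theorem 14.2] says that the minimum of two probability densities has integral at least e^{−KL}/2. Hence, whether or not R⁺ ≤ ng,

$$R^++R^-\ge c\,n\min\{g,T\}. \tag{9}$$

**Step 4: averaging.** Let T_{−u} be T without the term of u. Since every |h_u| ≤ g,

$$\min\{g,T\}\ge\frac12\sum_{u\text{ unmarked}}|h_u|\,\mathbf 1\{\theta_u\in\mathcal S(h_u)\}\,\mathbf 1\{T_{-u}\le g\}.$$

Split each product density into its u-th factor and the rest. Then

$$\min(q^+,q^-)\ge\min(q_u^+,q_u^-)\,\min(q_{-u}^+,q_{-u}^-).$$

The first factor has integral at least c|h_u| over 𝒮(h_u), because π₀ is bounded below near θ⁰.

For the second factor, the gradient condition in Step 2 bounds the squared Hellinger distance in coordinate v by Ch_v². These distances are subadditive over products, so the second factor has total integral at least 1 − Cg. Bounded densities and the slab volumes give E T_{−u} ≤ Cg² under q⁺_{−u}. By Markov's inequality, the event T_{−u} > g has mass at most Cg. For small g₀, the second factor thus has integral at least 1/2 over {T_{−u} ≤ g}.

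Substituting into (8) and (9), the conditional regret of the copy is at least cnΣ_{u unmarked}h_u². By (7), its expected regret is at least cng²(κ°/κ)². Summing over the ℓ copies and dividing by N = ℓk + 1 completes the proof. □
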